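# Lower Bounds for Discretized and Full Swap Regret with Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal swap regret exponents for Lipschitz, strongly convex losses in every fixed dimension $d\ge2$.

Fishelson, Kleinberg, Okoroafor, Paes Leme, Schneider and Teng (2025) showed that a learner confined to an $\epsilon$-net of an interval can achieve swap regret $\tilde O(\sqrt{\epsilon T}+1/\epsilon)$, and asked how their analysis extends to higher dimensions. Its direct extension would have leading term $\epsilon^{1-d/2}\sqrt T$. We show that no algorithm achieves this. On a grid bent along a parabola, every learner incurs $\epsilon^{(1-d)/2+o(1)}\sqrt T$ swap regret, and no net of comparable size has a worse exponent.

The same construction forces $T^{(2d-1)/(2d+1)-o(1)}$ full swap regret on a cube, and this exponent is also tight. Both bounds rest on a family of strongly convex losses with which an adversary can prevent the learner from erasing past regret.

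## 1 Introduction

Strong convexity makes external regret easy to control: in any dimension, it lowers the optimal rate from $\sqrt T$ to $\log T$. Its effect on swap regret is less clear. Swap regret compares each action with its own best replacement, so the learner faces a tradeoff. With few actions it cannot track the minimizers of the losses. With many actions, each one accumulates regret from noise.

Fishelson et al. (2025) balance these costs by running the reduction of Blum and Mansour (2007) on a net, with a logarithmic-regret subroutine at each point. Lower bounds are harder to obtain, because accumulated swap regret need not last. A learner that regrets playing $p$ rather than $q$ can replay $p$ at a time when $p$ is the better of the two. In this paper we construct an adversary that overcomes this strategy in every dimension $d\ge 2$.

We take $\mathcal K=[-1,1]^d$ with $d$ fixed. Losses are $1$-strongly convex and $L$-Lipschitz, where $L$ is any constant that is large enough in terms of $d$. For $\Gamma\subseteq\mathcal K$, let $\mathsf{Val}_T(\Gamma)$ be the minimax swap regret when both the learner and the swap function are confined to $\Gamma$.

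### 1.1 Discretized swap regret beyond one dimension

The one-dimensional bound of Fishelson et al. rests on a lossless rounding procedure. It gives external regret $\tilde O(\epsilon\sqrt{G}+1)$ to a net point played with total weight $G$. Their Section 6 notes that lossless rounding is unavailable for $d\ge2$ and leaves the extension open.

The same guarantee at each of $O(\epsilon^{-d})$ points would yield swap regret $\tilde O(\epsilon^{1-d/2}\sqrt T+\epsilon^{-d})$. Our first result shows that this is too optimistic by a factor of $\epsilon^{-1/2}$.

**Theorem 1 (Discretized swap regret).** *Let $d\ge2$. There is a constant $C$ such that, for every small $\epsilon>0$, some $\epsilon$-net $\Gamma$ of $\mathcal K$ with pairwise distances $\Omega(\epsilon)$ satisfies*
$$\mathsf{Val}_T(\Gamma)\ \ge\ \epsilon^{(1-d)/2}\sqrt T\cdot e^{-C\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}}\qquad\text{for all }T\ge\epsilon^{-C}.$$
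*Conversely, every $\epsilon$-net with $O(\epsilon^{-d})$ points satisfies $\mathsf{Val}_T(\Gamma)=\tilde O(\epsilon^{(1-d)/2}\sqrt T+\epsilon^{-d})$.*

In the plane the answer is $\sqrt{T/\epsilon}$. The coefficient of $\sqrt T$ grows as the net is refined, whereas on an interval it tends to zero. For smooth losses on a triangulation, the hoped-for bound does hold (Proposition 7).

### 1.2 Full swap regret

For $\Gamma=\mathcal K$, Fishelson et al. obtain $\tilde O(T^{d/(d+1)})$, and $\tilde O(T^{d/(d+2)})$ if the losses are also smooth. We determine how far the first bound can be improved.

**Theorem 2 (Full swap regret).** *For $d\ge2$ and large $T$,*
$$T^{\frac{2d-1}{2d+1}}\,e^{-O(\sqrt{\log T\log\log T})}\ \le\ \mathsf{Val}_T(\mathcal K)\ \le\ O\big(T^{\frac{2d-1}{2d+1}}\log^2T\big).$$

This exponent lies strictly between $d/(d+2)$ and $d/(d+1)$. Smoothness therefore changes the optimal rate by a polynomial factor for every $d\ge2$. In the plane the rate is $T^{3/5}$, compared with $\tilde O(\sqrt T)$ for smooth losses.

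The lower bounds are our main contribution. We include the upper bounds to certify the exponents, and make no claim about running time. We do not determine the exponent for the ordinary straight grid, or for full swap regret with smooth, strongly convex losses.

**Lower bound techniques.** Our adversary moves the minimizer through about $s^{-(2d-1)}$ thin cells of shape $s\times s^2\times\dots\times s^2$, and adds noise along the long axis. After leaving a cell, it gives the losses a slight slope along that axis, with a fresh random sign. If the sign is favorable, further play in the cell cannot reduce the regret left there. The cells are organized in a shallow tree, so only a few signs need to be favorable at once.

Convexity appears to forbid such slopes. The derivative of a convex function along a line is monotone, so its signs in collinear cells cannot be chosen freely. We therefore align the cells with parabolas and visit them from the outside inward. A function that increases outward across parabolas can be strongly convex even though its restriction to each parabola is non-convex.

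For Theorem 1 we take $s\approx\sqrt\epsilon$ and place the net on the same parabolas. Each cell then contains about $1/s$ net points in convex position, and we extract regret from all of them.

### 1.3 Related work

**Swap regret for convex losses.** The model and the closest earlier bounds are those of Fishelson et al. (2025). Hu, Schneider and Wu (2026) answered a different question from that paper, obtaining $\tilde O(\sqrt T)$ swap regret for convex losses on an interval. Our upper bounds borrow their idea of matching the discretization to the width of the expected loss. We also use their reversal of the order of play, which follows the framework of Lee et al. (2022).

**Swap regret lower bounds.** Recursive adversaries that randomly cut phases short come from Dagan et al. (2024) and Peng and Rubinstein (2024). Peng (2025) adapted such constructions to calibration. We use this idea as well, but those results concern growing dimension. Anagnostides et al. (2026) prove an $\Omega(d\sqrt T)$ bound for linear losses and linear swaps. For strongly convex losses in fixed dimension, we know of no earlier lower bound with the optimal exponent.

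**Calibration.** Qiao and Valiant (2021) identified the erasure of past error as a central obstacle to lower bounds, and modeled it by a sign preservation game. Dagan et al. (2025) showed that erasure gives a polynomial improvement for binary calibration. Noarov (2026) characterized the resulting exponent and placed it between $0.58$ and $0.61$. Our adversary uses the extra dimension to preserve each sign with probability $T^{-o(1)}$. The dichotomy between inaccurate play and accumulated noise also drives the multicalibration lower bounds of Collina et al. (2026).

## 2 Preliminaries

### 2.1 Swap Regret

Let $\mathcal L$ be the class of $1$-strongly convex, $L$-Lipschitz functions on $\mathcal K$. A learner on $\Gamma$ maps $\ell_1,\dots,\ell_{t-1}$ to a finitely supported distribution $\mu_t$ on $\Gamma$. Write
$$\mathsf{Reg}_{p\to q}(\tau)=\sum_{t\le\tau}\mu_t(p)\big(\ell_t(p)-\ell_t(q)\big).$$
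The swap regret is $\sum_p\max_{q\in\Gamma}\mathsf{Reg}_{p\to q}(T)$. Each summand is nonnegative. The value $\mathsf{Val}_T(\Gamma)$ is the infimum over learners of the supremum over sequences in $\mathcal L$.

**Conventions.** The letter $C$ denotes a constant depending only on $d$, whose value may change between occurrences. The lower bounds use a sufficiently large integer $K$ and an integer $B\ge K^K$. We write $X\lesssim Y$ for $X\le B^CY$. In particular, $(CK)^{CK}\lesssim1$.

**Rescaling.** We prove the lower bounds on $\mathcal K'=B^{18}\mathcal K$. Call a function on $\mathcal K'$ *admissible* if it is $B^{-18}$-strongly convex and $C$-Lipschitz. For such a function $\ell$, the function $p\mapsto B^{-18}\ell(B^{18}p)$ belongs to $\mathcal L$. Lower bounds for admissible losses thus transfer to $\mathcal K$ at the cost of a factor $B^{18}$.

### 2.2 Curved Coordinates

The *curved coordinates* of $p=(x,z)\in\mathbb R\times\mathbb R^{d-1}$ are
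$$w=(x,v),\qquad v=z+x^2\mathbf e,$$
where $\mathbf e$ is the last basis vector of $\mathbb R^{d-1}$. We call $c=v_{d-1}$ the *height*, and abbreviate $\partial_{v_i}$ to $\partial_i$.

In the lower bound proofs, derivatives, translations and norms $\|\cdot\|$ refer to curved coordinates. Convexity, Lipschitz constants and Euclidean distances $|p-q|$ refer to the original coordinates.

Let $E=\operatorname{diag}(1,0,\dots,0)$ and define the *twisted Hessian*
$$\mathcal Th=\nabla^2h+2(\partial_ch)E.$$
By the chain rule, the Hessian in the original coordinates is $J^\top(\mathcal Th)J$, where $J$ is the Jacobian of $p\mapsto w$. Both $J$ and $J^{-1}$ are bounded on $\mathcal D=[-8,8]^d$. Strong convexity on $\mathcal D$ can therefore be checked, up to a constant, using $\mathcal T$. Note that $\mathcal T$ commutes with translations.

## 3 From a Tree of Cells to Strongly Convex Losses

For $0\le k\le K$, put
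$$s_k=B^{-k-3},\qquad s=s_K,\qquad \|w\|_k=\max\{|x|/s_k,\ \|v\|_\infty/s_k^2\}.$$
Then $\|w\|_{k-1}\le\|w\|_k/B$. Let $R=C_0K$, where $C_0$ is a large integer constant fixed in Appendix A.

We build a tree of depth $K$, using the same symbol for a node and its position. The root $o$ is at the origin. The children of a node $a$ at level $k-1$ are at the positions
$$a+w,\qquad w\in4R\,(s_k\mathbb Z\times s_k^2\mathbb Z^{d-1}),\qquad\|w\|_{k-1}\le1/4.$$
They are *ordered by nonincreasing height*. Their number $n$ satisfies $(16R)^{-d}B^{2d-1}\le n\le B^{2d-1}$. Hence
$$n^K\gtrsim s^{-(2d-1)},\qquad K(n+1)\le B^{2d}.\tag{1}$$

The *cell* of a node $a$ at level $k\ge1$ is $\mathcal C_a=\{w:\|w-a\|_k\le1\}$. The root has the larger cell $\mathcal C_o=\{w:\|w\|_\infty\le1\}$. We write $\lambda\mathcal C_a$ for the concentric dilate, and note that $2\mathcal C_o\subset\mathcal D$. The following facts are immediate.

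- Siblings $a,a'$ have $4\mathcal C_a\cap4\mathcal C_{a'}=\emptyset$.
- If $a$ has level $k\ge1$, every point of $4\mathcal C_a$ is within $\|\cdot\|_{k-1}$-distance $1/2$ of the parent of $a$.
- Every descendant $y$ of a level-$k$ node $a$ has $\|y-a\|_k\le1/3$.

For a leaf $y$, let $\mathcal P(y)$ consist of the earlier siblings of $y$ and the earlier siblings of its ancestors. To work at the scale of a leaf, define
$$w\oplus\xi=w+(s\xi_x,\ s^2\xi_v),\qquad\tilde\nabla h=(s^{-1}\partial_xh,\ \nabla_vh).$$

**Lemma 3.** *Give each non-root node $a$ a sign $\sigma_a\in\{\pm1\}$. For each leaf $y$ there is an admissible function $h_y$, smooth on $2\mathcal C_o$ and depending only on the signs of nodes in $\mathcal P(y)$, with the following properties.*

1. *If $p\notin\mathcal C_o$, then $h_y(p)\ge h_y(0)+2B^{-6}$.*
2. *If $p\in\mathcal C_o$ and $\|\xi\|_\infty\le1$, then*
$$\big|h_y(p\oplus\xi)-h_y(p)-s^2\langle\tilde\nabla h_y(p),\xi\rangle\big|\le B^4s^2\|\xi\|_\infty^2.$$
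3. *Let $b$ be a child of $a$, and let $p\in\mathcal C_a\setminus\mathcal C_b$. There is $\xi$ with $\|\xi\|_\infty\le1$, depending only on $p$ and $b$, such that $\langle\tilde\nabla h_y(p),\xi\rangle\ge B^{-7}$ for every leaf $y$ in the subtree of $b$.*
4. *If $a\in\mathcal P(y)$, then on $2\mathcal C_a$ we have $\sigma_a\partial_xh_y\ge B^{-9}s$ and $|\partial_ih_y|\le C$.*
5. *On $2\mathcal C_y$, the function $h_y$ does not depend on the signs, and $\|\tilde\nabla h_y\|_\infty\le C$. If $1/2\le\|w-y\|_K\le1$, then $h_y(w)\ge h_y(y)+B^{-7}s^2$.*

Property 3 says that play outside the current cell accumulates gradient in a consistent direction. Property 4 supplies the freely chosen slopes. The proof is in Appendix A.

## 4 Lower Bound Template

Set
$$\theta=B^{-2d-32},\qquad\eta=\theta s^2.$$
The action set $\Gamma$ is either all of $\mathcal K'$, or a finite set that agrees on $2\mathcal C_o$ with the *bent grid* $\{p:w\in\eta\mathbb Z^d\}$.

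An instance of the template specifies an integer $m$ with $mn^K\le T$, and a list of $m$ *mean losses* for each leaf $y$. Each mean loss $f$ must satisfy three conditions:

- $f$ is admissible and equals $h_y$ outside $\frac12\mathcal C_y$;
- on $2\mathcal C_y$, it does not depend on the signs;
- on $2\mathcal C_y$, it satisfies $|f(w)-f(w')|\le Cs^2\|w-w'\|_K$.

By Lemma 3(5), the choice $f=h_y$ is allowed.

**The adversary.** Draw the following variables independently and uniformly:

- a number $J_a\in\{0,\dots,n\}$ for each internal node;
- a sign $\sigma_a\in\{\pm1\}$ for each non-root node, and $\sigma_o\in\{-1,0,1\}$ for the root;
- noise $\zeta_t\in\{\pm1\}$ for each round.

Visiting an internal node $a$ means visiting its first $J_a$ children in order. Visiting a leaf takes $m$ rounds, with losses $\ell_t=f_t+\zeta_tx$, where $f_t$ runs through the leaf's list.

The adversary visits the root. We call the resulting rounds *active*. Their expected number is
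$$A=m(n/2)^K.$$
In all remaining rounds the loss is $\sigma_ox+B^{-18}|p|^2/2$.

**The guarantee.** Call $\xi$ *flat* if $|\xi_x|\le1/4$ and $\|\xi_v\|_\infty\le B^{-10}|\xi_x|$. For $p\in\Gamma\cap\mathcal C_o$, let $\mathrm{Flat}(p)$ be the set of points $p\oplus\xi\in\Gamma$ with $\xi$ flat. It contains $p$ itself.

An active round is a *home* round for $p$ if the current leaf's cell contains $p$. Otherwise it is an *away* round. Define
$$u_p=\sum_{t\text{ home}}\mu_t(p),\qquad Z_p=\sum_{t\text{ home}}\mu_t(p)\zeta_t,$$
$$Y_p=\max_{q\in\mathrm{Flat}(p)}\sum_{t\text{ home}}\mu_t(p)\big(\ell_t(p)-\ell_t(q)\big).$$
Let $e_p$ be the mass placed on $p$ before its first home round, or over all active rounds if it has none.

**Theorem 4.** *Suppose a learner on $\Gamma$ has swap regret at most $\mathcal R$ on every admissible sequence. With sums over $p\in\Gamma\cap\mathcal C_o$, and with constants independent of $m$ and $T$,*
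$$\mathbb E\sum_p\big(Y_p+s^2e_p\big)\lesssim\mathcal R,\tag{2}$$
$$A\lesssim\frac{\mathcal R}{s^2}+\mathbb E\sum_p\Big(u_p+\frac{|Z_p|}s\Big).\tag{3}$$

Inequality (2) says that regret created in different leaves adds up, whatever the learner does before and after. Inequality (3) will force the learner to follow the adversary. The next lemma turns the mass so placed into noise.

**Lemma 5.** *Let $m_0$ divide $m$, and cut the active rounds into consecutive blocks of length $m_0$. Let $\nu_t\in[0,1]$ be determined by the variables $J_a,\sigma_a$ and the noise before round $t$. If $\mathbb E\sum_{t\text{ active}}\nu_t=\beta A$, then*
$$\mathbb E\sum_{\text{blocks }I}\Big|\sum_{t\in I}\nu_t\zeta_t\Big|\ge\frac{\beta^3A}{\sqrt{3m_0}}.$$

Both statements are proved in Appendix B.

## 5 Full Swap Regret

**Proof of the lower bound in Theorem 2.** Let $K$ be the largest integer with $K^{(2d+1)K^2}\le T$, and let $B=\lfloor T^{1/((2d+1)K)}\rfloor$. Then
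$$B\ge K^K,\qquad\log B=O\big(\sqrt{\log T\log\log T}\big),\qquad T\lesssim B^{(2d+1)K}\le T.$$

Use the template with $\Gamma=\mathcal K'$ and with all mean losses at $y$ equal to $h_y$. Choose $m=B^{2K+6-2C_1}$ for a large integer constant $C_1\ge3$. Then $s\sqrt m=B^{-C_1}$ and $mn^K\le T$.

Suppose for contradiction that $\mathcal R\le B^{-C_1}s^2A$. The constants $C$ used to derive the contradiction do not depend on $C_1$.

The flat moves $(\pm1/4,0)$ give $Y_p\ge s|Z_p|/4-Cs^2u_p$. By (2),
$$\mathbb E\sum_p|Z_p|/s\le B^{C-C_1}A+C\,\mathbb E\sum_pu_p.\tag{4}$$
Substituting into (3) gives
$$A\le B^{C-C_1}A+B^C\,\mathbb E\sum_pu_p.$$
For large $C_1$, it follows that $\mathbb E\sum_pu_p\ge B^{-C}A$.

Apply Lemma 5 with $m_0=m$, taking $\nu_t$ to be the mass in the current leaf's cell. By the triangle inequality,
$$\mathbb E\sum_p|Z_p|/s\ge\frac{B^{-C}A}{s\sqrt m}=B^{C_1-C}A.$$
Since $\mathbb E\sum_pu_p\le A$, this contradicts (4) when $C_1$ is large enough.

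With $C_1$ now fixed, (1) yields
$$\mathcal R\gtrsim s^2A\gtrsim n^K\gtrsim B^{(2d-1)K}\gtrsim T^{(2d-1)/(2d+1)}.$$
Rescaling to $\mathcal K$ completes the proof. ∎

## 6 Discretized Swap Regret

Start with the bent grid in $2\mathcal C_o$. Add points of $\mathcal K'\setminus2\mathcal C_o$ for as long as possible, each at distance at least $\eta$ from all previous points. The result $\Gamma$ is a $C_2\eta$-net of $\mathcal K'$ for a constant $C_2\ge1$, and its pairwise distances are $\Omega(\eta)$.

Rescaling to $\mathcal K$ turns $\eta$ into $B^{-(2K+2d+56)}$. Given $\epsilon$, let $K$ be the largest integer with $K^{K(2K+2d+56)}\le1/\epsilon$. Let $B$ be the smallest integer with $C_2B^{-(2K+2d+56)}\le\epsilon$. Then $B\ge K^K$, so by minimality $B^{-(2K+2d+56)}=\Theta(\epsilon)$. The rescaled net thus has the properties required in Theorem 1. Moreover,
$$s^2\lesssim\epsilon,\qquad\log B=O\big(\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}\big).$$

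**The losses within a leaf.** Fix a leaf $y$, which is itself a net point. Write points of its cell as $y\oplus(\tilde x,\tilde v)$, and put $\tilde c=\tilde v_{d-1}$. Set
$$\delta=s\theta,\qquad Q=1/(Bs),\qquad\rho=Q\delta=\theta/B.$$
The net points of the cell are those with $\tilde x\in\delta\mathbb Z$ and $\tilde v\in\theta\mathbb Z^{d-1}$.

The *arc* consists of the points $p_j=y\oplus(j\delta,0)$ with $|j|\le Q$. For $1\le i\le Q$, *pair $i$* is $\{p_i,p_{i-Q-1}\}$. The center $p_0=y$ is unpaired.

**Lemma 6.** *Let $\kappa=B^{-9}s^2\delta^2$. There are mean losses $f_{y,1},\dots,f_{y,Q}$, allowed by the template, such that for $p\in\Gamma\cap\mathcal C_y$,*
$$f_{y,i}(p)-f_{y,i}(y)\ \begin{cases}=-\kappa&\text{if $p$ is in pair }i,\\=0&\text{if $p$ is in a pair }j>i,\\=\kappa&\text{if $p$ is in a pair }j<i,\\\ge\kappa&\text{if $p$ is off the arc.}\end{cases}$$

**Proof.** Using disjoint bumps, choose a smooth $\pi_i:\mathbb R\to[0,2]$ with $|\pi_i'|\le C/\delta$ and $|\pi_i''|\le C/\delta^2$. As a function of $\tilde x$, let it equal $0$ on pair $i$, equal $2$ on earlier pairs, and equal $1$ on the rest of the arc. Put $\gamma=\delta^2/B$ and
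$$U_i=\max\{\tilde c+\gamma\pi_i(\tilde x),\ \tilde x^2-\rho^2\}+|\tilde v|^2/8.$$
Let $f_{y,i}=h_y$ outside $\mathcal C_y$. On $\mathcal C_y$, let
$$f_{y,i}=\max\{h_y,\ h_y(y)+B^{-8}s^2(1+U_i)\}.\tag{5}$$

In the coordinates $(\tilde x,\tilde v)$, both smooth branches of $U_i$ have bounded values and gradients on the cell, and their twisted Hessians are at least $I/4$. The corresponding branches of $B^{-8}s^2U_i$ therefore have twisted Hessian at least $B^{-8}I/4$ in the coordinates $w$.

By Lemma 3(5), the second term of (5) is strictly smaller than the first when $1/2\le\|w-y\|_K\le1$. Strong convexity is a local property and is preserved by maxima. Hence $f_{y,i}$ satisfies the conditions of the template.

On the arc, $U_i=\gamma\pi_i\ge0$ and $h_y\le h_y(y)+Cs^2\rho$. The second term of (5) is therefore the larger one there, which gives the three equalities.

At any other net point of the cell, either $\tilde v\ne0$ or $|\tilde x|\ge\rho+\delta$. Thus
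$$U_i\ge\min\{\theta^2/8-\rho^2,\ \delta^2\}\ge2\gamma,$$
which gives the inequality. ∎

**Proof of the lower bound in Theorem 1.** Let $m_0=\lfloor T/(Qn^K)\rfloor$ and $m=Qm_0$. A visit to $y$ consists of $Q$ blocks of length $m_0$, with mean loss $f_{y,i}$ in block $i$. For $T\ge\epsilon^{-C}$ we have $m_0\ge1$ and $A\gtrsim T$.

We may assume $\mathcal R\le\epsilon^{-d}\sqrt T$, since otherwise we are done. Call a quantity *negligible* if it is at most $\epsilon^{-O(1)}\sqrt T$. All of $B$, $Q$, $1/s$, $1/\kappa$ and $|\Gamma|$ are at most $\epsilon^{-O(1)}$. Taking $T$ to be at least a large enough power of $1/\epsilon$ lets us absorb negligible terms into any quantity that is $\gtrsim A$.

By (2), $\mathbb E\sum_pe_p$ is negligible. So is $\mathbb E\sum_p|Z_p|$, because $\mathbb EZ_p^2\le T$. Inequality (3) therefore gives
$$\mathbb E\sum_pu_p\gtrsim A.\tag{6}$$

*The learner must follow the pairs.* We have $\mathsf{Reg}_{p\to q}(\tau)\le\mathcal R$ at every time $\tau$. Indeed, any prefix can be continued with the admissible loss $B^{-18}|\cdot-q|^2/2$, which does not decrease this regret.

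For $p\in\Gamma\cap\mathcal C_y$, let $\bar u_{p,i}$ be the expected mass placed on $p$ in block $i$ of the visit to $y$, counting zero if $y$ is not visited. Apply the prefix bound at the end of block $i$. Rounds before the visit contribute at least $-Ce_p$, and the noise during the visit has mean zero. So for $q\in\Gamma\cap\mathcal C_y$,
$$\sum_{i'\le i}\bar u_{p,i'}\big(f_{y,i'}(p)-f_{y,i'}(q)\big)\le\mathcal R+C\,\mathbb Ee_p.$$
The right side is negligible. We use this inequality with Lemma 6 in three ways.

- If $p$ is off the arc, take $q=y$ and $i=Q$. Then $\mathbb Eu_p$ is negligible.
- If $p=y$ or $p$ is in a pair $j>i$, take $q$ in pair $i$. All terms with $i'<i$ vanish, so $\bar u_{p,i}$ is negligible.
- If $p$ is in pair $j$, take $q=y$ and $i=Q$. Then $\sum_{i'>j}\bar u_{p,i'}$ exceeds $\bar u_{p,j}$ by at most a negligible amount.

Let $\nu_t$ be the mass on the pair whose block is in progress. The three observations show that $\mathbb E\sum_pu_p$ is at most $2\,\mathbb E\sum_t\nu_t$ plus a negligible amount. By (6), $\mathbb E\sum_t\nu_t\gtrsim A$.

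*Following the pairs creates regret.* For a paired point $p$, let $Z_p^\circ$ be the part of $Z_p$ that comes from the block of its own pair. Lemma 5 gives
$$\mathbb E\sum_{p\text{ paired}}|Z_p^\circ|\gtrsim A/\sqrt{m_0}.$$
Given all $J_a$ and $\sigma_a$, the partial sums of $Z_p$ form a martingale, and $Z_p^\circ$ is the difference of two of them. Hence $\mathbb E|Z_p^\circ|\le2\,\mathbb E|Z_p|$.

The move from $p$ to its partner is flat and changes $x$ by at least $s\rho$. The two points have equal mean loss in every home round. Thus $Y_p\ge s\rho(\pm Z_p)_+$, with a sign determined by $p$. Since $\mathbb EZ_p=0$, we get $\mathbb EY_p\ge s\rho\,\mathbb E|Z_p|/2$.

Finally, $\rho\gtrsim1$, so (2) and (1) give
$$\mathcal R\gtrsim\frac{sA}{\sqrt{m_0}}\gtrsim s\sqrt{Qn^KT}\gtrsim s^{1-d}\sqrt T\gtrsim\epsilon^{(1-d)/2}\sqrt T.$$
Rescaling to $\mathcal K$ completes the proof. ∎

## Appendix A. Existence of the Losses

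This appendix proves Lemma 3.

### A.1 Construction

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Let
$$\chi_k(w)=\chi(x/s_k)\prod_i\chi(v_i/s_k^2).$$
Fix also a smooth convex function $\phi$ with $\phi(t)=1$ for $t\le0$ and $\phi(t)=t$ for $t\ge2$. One is obtained by mollifying $\max\{1,t\}$ with an even kernel. Define
$$S=\sum_{k=0}^K\sum_{i=1}^{d-1}\Big(\sqrt{R^2s_k^4+v_i^2}-Rs_k^2\Big),\qquad G=4\sum_{k=1}^Ks_k^2\big(1-\chi_k(w/R)\big),$$
$$W=c+G+\frac S{100dK},\qquad V=B^{-3}(x^2+s^2),$$
$$M=V\phi(W/V),\qquad H=M+B^{-5}S.$$
The function $G$ is a staircase that will be constant on each finished cell. The other two terms of $W$ make it convex, and $M$ is a smoothed maximum of $W$ and $V$.

For a node $a$ at level $k\ge1$, define the *tilt*
$$\psi_a(w)=s_k(x-x_a)\,\chi_k\big((w-a)/2\big).$$
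It is supported on $4\mathcal C_a$ and equals $s_k(x-x_a)$ on $2\mathcal C_a$. On $\mathcal D$, set
$$h_y(w)=H(w-y)+B^{-9}\sum_{a\in\mathcal P(y)}\sigma_a\psi_a(w).$$
The tilts in this sum have disjoint supports. They vanish on $2\mathcal C_y$ and outside $\mathcal C_o$.

### A.2 Derivative estimates

Write $\Delta_k=\operatorname{diag}(1,s_k^{-2},\dots,s_k^{-2})$.

**The function $S$.** We have $0\le S\le2dK\|v\|_\infty$ and $|\partial_iS|\le2K$. The derivative $\partial_iS$ has the sign of $v_i$, and the term $k=K$ gives
$$|\partial_iS|\ge1/(3R)\qquad\text{when }|v_i|\ge s^2/2.\tag{7}$$
The Hessian is diagonal, with $\partial_i^2S=\sum_kR^2s_k^4(R^2s_k^4+v_i^2)^{-3/2}$. For bounded $v$ this lies between $B^{-12}/C$ and $2/(Rs^2)$. For each $0\le k\le K$,
$$\partial_i^2S\ge1/(12Rs_k^2)\qquad\text{when }|v_i|\le2Rs_k^2.\tag{8}$$

**The functions $G$ and $W$.** The function $G$ is nondecreasing in $|x|$ and in each $|v_i|$. Its derivatives vanish outside the disjoint shells $R<\|w\|_k<2R$. On the $k$th shell,
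$$|\partial_xG|\le C|x|,\qquad|\partial_iG|\le C/R,\qquad\pm\nabla^2G\preceq CR^{-2}\Delta_k,$$
with $C$ independent of $C_0$. The first bound uses the fact that $\partial_xG=0$ on this shell unless $|x|\ge Rs_k$.

Choose $C_0$ large. By (8), the Hessian of $S/(100dK)$ then dominates the $v$-block of $CR^{-2}\Delta_k$ on the shell. Consequently, everywhere,
$$\partial_cW\ge3/4,\qquad\mathcal TW\succeq(3/2-CR^{-2})E\succeq E.\tag{9}$$

**The function $M$.** Put $t=W/V$, $M_1=\phi'(t)$ and $M_2=\phi(t)-t\phi'(t)$. Both $M_1$ and $M_2$ lie in $[0,1]$. Also $M_1+M_2\ge1/2$, since $2M_1+M_2\ge1$ for $t\le2$ and $M_1=1$ for $t\ge2$. We have $V\le M\le V+W_+$, and
$$\nabla M=M_1\nabla W+M_2\nabla V,$$
$$\nabla^2M=M_1\nabla^2W+M_2\nabla^2V+\frac{\phi''(t)}V(\nabla W-t\nabla V)(\nabla W-t\nabla V)^\top.\tag{10}$$

**The tilts.** If $a$ has level $k$, then $|\partial_x\psi_a|\le Cs_k$ and $|\partial_i\psi_a|\le C$. Both $\pm\nabla^2\psi_a$ and $\pm\mathcal T\psi_a$ are at most $C\Delta_k$.

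### A.3 Proof of Lemma 3

**Admissibility.** By (9) and (10), $\mathcal TM\succeq(M_1+2B^{-3}M_2)E\succeq B^{-3}E$. Since $|\partial_cS|\le2K$,
$$\mathcal TH\succeq\tfrac12B^{-3}E+B^{-5}\nabla^2S.$$
On the support of a level-$k$ tilt in $h_y$, we have $\|w-y\|_{k-1}\le1$. There, (8) gives
$$B^{-5}\partial_i^2S(w-y)\ge B^{-7}/(12Rs_k^2).$$
The tilt changes the twisted Hessian by at most $CB^{-9}\Delta_k$, so it uses up at most half of the lower bound on $\mathcal TH$. Hence $\mathcal Th_y\succeq B^{-17}I/C$ on $\mathcal D$, and $h_y$ is $B^{-18}$-strongly convex there. The gradient estimates show that it is $C$-Lipschitz.

To extend $h_y$ to $\mathcal K'$, subtract $B^{-18}|p|^2/2$, take the supremum of the tangent planes at points of $\mathcal D$, and add the quadratic back. The quadratic is $\sqrt d$-Lipschitz on $\mathcal K'$, so the extension is admissible.

**Property 1.** On $\mathcal D\setminus\mathcal C_o$ we have $\|w-y\|_\infty\ge1/2$. Since $H\ge V+B^{-5}S$ and $S\ge\|v\|_\infty-Rs^2$, it follows that $h_y\ge B^{-5}/4$ there.

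The leaf $y$ is within $1/3$ of the origin in the level-$0$ norm. The bound $M\le V+W_+$ therefore gives $h_y(0)\le Cs_0^2=CB^{-6}$. This proves the claim in $\mathcal D$. Beyond $\mathcal D$, it follows by convexity along rays from the origin.

**Property 2.** In the last term of (10), $\phi''(t)=0$ unless $t\in[0,2]$. For such $t$, the vector $\nabla W-t\nabla V$ has first coordinate $O(|x|)$ and other coordinates $O(1)$. The term is thus at most
$$\frac CV\operatorname{diag}(x^2,1,\dots,1)\preceq CB^3\Delta_K.$$
The remaining terms of $\nabla^2h_y$ are bounded in both directions by $C\Delta_K$. Taylor's theorem gives the claim.

**Property 3.** Let $b$ have level $k$, and let $p$ have curved coordinates $w$. Only level-$k$ tilts of $h_y$ can be nonzero near $p$. For each direction $\xi$ chosen below, they contribute at most $CB^{-9}$ in absolute value to $D_\xi h_y:=\langle\tilde\nabla h_y,\xi\rangle$. It therefore suffices to show that $D_\xi H(w-y)\ge B^{-5}/(3R)$. Recall that $\|y-b\|_k\le1/3$.

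*Case 1: $\varsigma(x-x_b)>s_k$ for some sign $\varsigma$.* Take $\xi=(\varsigma s/s_k,\mathbf e)$, so that $D_\xi=\varsigma s_k^{-1}\partial_x+\partial_c$. At $w-y$, the monotonicity of $G$ and (9) give $D_\xi W\ge3/4$. Also $D_\xi V\ge B^{-3}$. Thus $D_\xi H\ge B^{-3}/2-2KB^{-5}$.

*Case 2: $\varsigma(v_i-v_{b,i})>s_k^2$, where $i<d-1$ or $\varsigma=+1$.* Take $D_\xi=\varsigma\partial_i$. Then $D_\xi W\ge0$ and $D_\xi V=0$, so the claim follows from (7).

*Case 3: neither of these holds.* Then $w$ lies directly below a point $w^*$ on the bottom face of $\mathcal C_b$, and $\|w^*-y\|_k\le4/3$. At $w^*-y$,
$$c\le-\tfrac23s_k^2,\qquad G\le4\sum_{l>k}s_l^2\le\tfrac1{10}s_k^2,\qquad\frac S{100dK}\le\tfrac1{10}s_k^2.$$
So $W(w^*-y)<0$. By (9), $W(w-y)<0$ as well, and hence $M_1=0$. Take $D_\xi=-\partial_c$ and apply (7).

**Property 4.** Let $a\in\mathcal P(y)$ have level $k$, and let $w\in2\mathcal C_a$. Then
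$$\|w-y\|_k\ge4R-7/3>2R,\qquad\|w-y\|_{k-1}<1.$$
Near $w-y$, the function $G$ therefore equals the constant $4\sum_{l\ge k}s_l^2$.

Children are ordered by nonincreasing height, so $w-y$ has height at least $-\frac73s_k^2$. It follows that $W\ge s_k^2$, while $V\le2B^{-3}s_{k-1}^2=2s_k^2/B$. Hence $M=W$ near $w-y$, and $\partial_xH(w-y)=0$.

Only the tilt contributes to the $x$-derivative, giving $\partial_xh_y=B^{-9}\sigma_as_k$. The bound on $\partial_ih_y$ follows from A.2.

**Property 5.** On $2\mathcal C_y$ we have $h_y=H(\cdot-y)$. The gradient bound follows from $|\partial_xH|\le C|x|$ and $|\partial_iH|\le C$.

Since $H(0)=B^{-3}s^2$, we have $H-H(0)\ge B^{-3}x^2+B^{-5}S$. If $\|w\|_K\ge1/2$, then either $x^2\ge s^2/4$, or
$$S\ge s^2\big(\sqrt{R^2+1/4}-R\big)\ge s^2/(9R).$$
In both cases $H-H(0)\ge B^{-7}s^2$. ∎

## Appendix B. Analysis of the Template

In this appendix, $\|g\|_1$ denotes the usual $\ell_1$ norm of a vector $g$.

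**Proof of Theorem 4.** The adversary has finitely many possible loss sequences. Only finitely many actions are therefore ever played, and all sums below are finite.

Fix $p\in\Gamma\cap\mathcal C_o$. A *checkpoint* of $p$ is a pair $(a,j)$, where $a$ is an internal node with $p\in\mathcal C_a$ and $0\le j\le n$. It *occurs* if $a$ is visited and $J_a\ge j$. Its time is the moment in that visit when $j$ children have been finished. By (1), $p$ has at most $B^{2d}$ checkpoints.

Sums over $\tau$ below range over the times of the checkpoints that occur. Put
$$r_p(\tau)=\max_{q\in\mathrm{Flat}(p)}\mathsf{Reg}_{p\to q}(\tau)\ge0,\qquad\Sigma_p=\sum_\tau r_p(\tau).$$

*Step 1: regret at a checkpoint survives.* Condition on the occurrence of $(a,j)$, on the variables of all nodes finished by then, and on the noise so far. This determines the time $\tau$ and a maximizer $q=p\oplus\xi$ in $r_p(\tau)$.

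Conditionally, $J_a$ is uniform on $\{j,\dots,n\}$. The signs of $a$ and its ancestors have not been used, so they remain independent and uniform. Let $\mathcal E$ be the event that $J_a=j$ and that all these signs equal $-\operatorname{sgn}\xi_x$, where $\operatorname{sgn}0=1$. Its conditional probability is at least $1/(3\cdot2^K(n+1))\gtrsim1$.

On $\mathcal E$, for every leaf $y$ visited later, $\mathcal P(y)$ contains a node $a'$ that is $a$ or an ancestor of $a$. The segment from $p$ to $q$ in curved coordinates lies in $2\mathcal C_{a'}$, where the mean loss equals $h_y$. By Lemma 3(4), along this segment
$$\langle\tilde\nabla h_y,\xi\rangle\le(-B^{-9}+CB^{-10})|\xi_x|\le0.$$
So $f_t(q)\le f_t(p)$ in all later active rounds. In inactive rounds,
$$\ell_t(q)-\ell_t(p)\le(-1+CB^{-18})s|\xi_x|\le0.$$

The later noise has conditional mean zero. The expected final value of $\mathsf{Reg}_{p\to q}$, given $\mathcal E$, is therefore at least $r_p(\tau)$. Off $\mathcal E$, the contribution of $p$ to the swap regret is still nonnegative. Summing over checkpoints and then over $p$ gives
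$$\mathbb E\sum_p\Sigma_p\lesssim\mathcal R.\tag{11}$$

*Step 2: away rounds create regret at checkpoints.* Define
$$F(\tau)=\sum_{t\le\tau,\ t\text{ away}}\mu_t(p),\qquad g(\tau)=\sum_{t\le\tau,\ t\text{ away}}\mu_t(p)\tilde\nabla\ell_t(p).$$
Let $r'(\tau)$ be defined like $r_p(\tau)$, but counting only away rounds.

In an away round, $\ell_t=h_y+\zeta_tx$ at every point $p\oplus\xi$ with $\|\xi\|_\infty\le1/4$. Lemma 3(2) thus applies to $\ell_t$ for all flat moves. Take
$$\xi=-\theta\,(B^{10}\operatorname{sgn}g_x,\ \operatorname{sgn}g_v),$$
with signs taken coordinatewise. This move is flat, and $p\oplus\xi\in\Gamma$ by the choice of $\eta$. It gives $r'(\tau)\ge s^2(\theta\|g(\tau)\|_1-B^{24}\theta^2F(\tau))$. Equivalently,
$$\|g(\tau)\|_1\le\frac{r'(\tau)}{\theta s^2}+B^{-2d-8}F(\tau).\tag{12}$$

List the checkpoints of $p$ in traversal order. The rounds between two consecutive ones, if there are any, form either the home visit or a complete visit to a node $b$ as in Lemma 3(3). In the latter case, take the inner product of the increment of $g$ with the direction from that lemma. Given all $J_a$ and $\sigma_a$, the noise contributes zero in expectation. So the expected $\ell_1$ norm of the increment of $g$ is at least $B^{-7}$ times the expected increment of $F$.

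Let $\tau^*$ be any checkpoint time determined by the variables $J_a$. Summing the increments and applying (12),
$$B^{-7}\,\mathbb EF(\tau^*)\le2\,\mathbb E\sum_{\tau\le\tau^*}\|g(\tau)\|_1\le\frac2{\theta s^2}\,\mathbb E\sum_{\tau\le\tau^*}r'(\tau)+2B^{-8}\,\mathbb EF(\tau^*).$$
Absorb the last term into the left side and use (12) once more. This yields
$$s^2\,\mathbb E\big[F(\tau^*)+\|g(\tau^*)\|_1\big]\lesssim\mathbb E\sum_{\tau\le\tau^*}r'(\tau).\tag{13}$$

*Step 3: proof of (2).* Let $\tau^*$ be the start of the home visit, or the end of the active rounds if there is no home visit. Up to this time $r'=r_p$, and $F(\tau^*)=e_p$. So (13) gives
$$s^2\,\mathbb E\big[e_p+\|g(\tau^*)\|_1\big]\lesssim\mathbb E\Sigma_p.$$

By Lemma 3(2), every $q\in\mathrm{Flat}(p)$ satisfies
$$-\mathsf{Reg}_{p\to q}(\tau^*)\le s^2\big(\|g(\tau^*)\|_1+B^4e_p\big).$$
The end of the home visit is also a checkpoint. Therefore $Y_p\le\Sigma_p+s^2(\|g(\tau^*)\|_1+B^4e_p)$. Taking expectations, summing over $p$ and applying (11) proves (2).

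*Step 4: proof of (3).* No checkpoint falls strictly inside the home visit. At every checkpoint, then,
$$r'(\tau)\le r_p(\tau)+Cs^2u_p+s|Z_p|.$$
Apply (13) at the end of the active rounds. Together with (11), this bounds the expected active mass inside $\mathcal C_o$ by the right side of (3), up to a factor $B^C$.

For $p\notin\mathcal C_o$, Lemma 3(1) and $|f_t-h_y|\le Cs^2$ give $f_t(p)-f_t(0)\ge B^{-6}$. Condition on $\sigma_o=0$, which is independent of the active rounds. The inactive loss is then minimized at $0$. Swapping all points outside $\mathcal C_o$ to $0$ shows that their expected active mass is at most $B^6\mathcal R$. The two expected masses sum to $A$, which proves (3). ∎

**Proof of Lemma 5.** Condition on all $J_a$ and $\sigma_a$. For a block $I$, let $Z=\sum_{t\in I}\nu_t\zeta_t$, and define $\beta_I$ by $\mathbb E\sum_{t\in I}\nu_t=\beta_Im_0$. Then
$$\mathbb EZ^2=\sum_{t\in I}\mathbb E\nu_t^2\ge\beta_I^2m_0.$$
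The $j$th step of the sum raises the fourth moment by at most $6(j-1)+1$, so $\mathbb EZ^4\le3m_0^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\beta_I^3\sqrt{m_0/3}.$$
The expected number of blocks is $A/m_0$, and $\mathbb E\sum_I\beta_I=\beta A/m_0$. By Jensen's inequality, $\mathbb E\sum_I\beta_I^3\ge\beta^3A/m_0$, and the claim follows. ∎

## Appendix C. Matching Upper Bounds

Here we work on $\mathcal K$ in the original coordinates, with $T\ge2$. Constants may depend on $L$, and notation is local to this appendix.

### C.1 Reversing the order of play

Let $\mathcal A$ be a finite set of *labels*, each with a point $p_a\in\mathcal K$. The learner plays distributions over labels. Merging labels that share a point cannot increase swap regret, so it suffices to bound the regret of each label.

Fix a finite set of targets $\mathcal Q\subset\mathcal K$ and real numbers $\omega_{a,q}$. Say that $a$ *fits* $\ell$ if $\ell(p_a)-\ell(q)\le\omega_{a,q}$ for all $q\in\mathcal Q$. Put $P=T|\mathcal A||\mathcal Q|$ and $\Lambda=2\log P$.

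Let the losses come from a convex class $\mathcal L'\subseteq\mathcal L$. Suppose that in round $t$ the history determines caps $\kappa_t(a)\in(0,1]$ and a compact convex set $\mathcal M_t$ of distributions on $\mathcal A$, with the following property:

> For each $\ell\in\mathcal L'$, some $\mu\in\mathcal M_t$ is supported on labels that fit $\ell$ and satisfies $\mu(a)\le\kappa_t(a)$ for all $a$.

We claim that the learner can choose $\mu_t\in\mathcal M_t$ so that, for all $a$ and all targets $q\ne p_a$,
$$\sum_t\mu_t(a)\big(\ell_t(p_a)-\ell_t(q)\big)\le\omega_{a,q}n_a+3L|p_a-q|\sqrt{\Lambda U_a}+O(\sqrt\Lambda/P),\tag{14}$$
where $n_a=\sum_t\mu_t(a)$ and $U_a=\sum_t\kappa_t(a)\mu_t(a)$.

To prove this, let $\lambda$ range over the powers of two in $[1/(2P),P^2]$, and define
$$\Phi_\tau=\sum_{a,\ q\ne p_a,\ \lambda}\exp\bigg(\sum_{t\le\tau}\mu_t(a)\Big[\lambda\,\frac{\ell_t(p_a)-\ell_t(q)-\omega_{a,q}}{L|p_a-q|}-\lambda^2\kappa_t(a)\Big]\bigg).$$
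Consider any finitely supported distribution for $\ell_t$. Its mean lies in $\mathcal L'$. For the distribution $\mu$ associated with that mean, Hoeffding's lemma and $\mu(a)^2\le\kappa_t(a)\mu(a)$ give $\mathbb E\Phi_t\le\Phi_{t-1}$.

The potential $\Phi_t$ is continuous and convex in $\mu_t$. By the minimax theorem, some $\mu_t\in\mathcal M_t$ ensures $\Phi_t\le\Phi_{t-1}$ for every loss. Thus every exponent in $\Phi_T$ is at most $\log\Phi_0\le\Lambda$. The left side of (14) is then at most
$$\omega_{a,q}n_a+L|p_a-q|(\lambda U_a+\Lambda/\lambda).$$
Choosing $\lambda$ within a factor of two below $\sqrt{\Lambda/(U_a+P^{-2})}$ proves (14).

### C.2 Discretized swap regret

**Proposition 7.** *Let $\Gamma$ be finite, and let $\mathcal L'\subseteq\mathcal L$ be convex. Suppose $\min_\Gamma\ell-\min_{\mathcal K}\ell\le\delta$ for all $\ell\in\mathcal L'$. Then some learner on $\Gamma$ has swap regret $O(\sqrt{\delta|\Gamma|T\Lambda}+|\Gamma|\Lambda)$ against $\mathcal L'$, where $\Lambda=O(\log(T|\Gamma|))$.*

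**Proof.** Take $\mathcal A=\mathcal Q=\Gamma$, all caps equal to $1$, and $\mathcal M_t$ the set of all distributions. Let $p$ minimize $\ell$ on $\Gamma$, and let $p^*$ minimize it on $\mathcal K$. By strong convexity, every $q\in\Gamma$ satisfies
$$|p-q|^2\le2|p-p^*|^2+2|q-p^*|^2\le8\delta+4\big(\ell(q)-\ell(p)\big).$$
So $p$ fits $\ell$ with $\omega_{p,q}=-(|p-q|^2/4-2\delta)_+$.

Put $D=|p-q|$. If $D^2\le16\delta$, the first two terms on the right of (14) total at most $12L\sqrt{\delta\Lambda n_p}$. Otherwise they total at most
$$-D^2n_p/8+3LD\sqrt{\Lambda n_p}\le18L^2\Lambda.$$
Sum over $p$ and apply Cauchy–Schwarz. ∎

An $\epsilon$-net has $\delta=L\epsilon$, which proves the upper bound in Theorem 1.

Suppose instead that the losses are $O(1)$-smooth and that every point of $\mathcal K$ is a convex combination of net points within distance $O(\epsilon)$. Unbiased rounding, as in Fishelson et al. (2025), then gives $\delta=O(\epsilon^2)$. For $|\Gamma|=O(\epsilon^{-d})$, the bound becomes $\tilde O(\epsilon^{1-d/2}\sqrt T+\epsilon^{-d})$.

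### C.3 Proof of the upper bound in Theorem 2

Let $\mathcal Q$ be a $1/T$-net of size $O(T^d)$. Restricting the targets to $\mathcal Q$ changes the swap regret by $O(1)$.

**Labels.** Let $\delta_j=2^{-j}$ for $1\le j\le J$, where $\delta_J=\Theta(T^{-2/(2d+1)})$. Consider each $j$ and each power of two $\rho\in[\delta_j/(2L),\sqrt{2\delta_j}]$. Slice $\mathcal K$ by the coordinate hyperplanes at multiples of $\rho/\sqrt d$, and take a $\delta_j$-net of each slice. This gives $O(\rho^{-1}\delta_j^{1-d})$ points. Every segment in $\mathcal K$ of length at least $\rho$ passes within $\delta_j$ of one of them.

Each such point $p$ gives a label $a=(j,\rho,p)$ of *level* $j$, with
$$\omega_{a,q}=(2L+3)\delta_j-\frac{\delta_j|p-q|}{2\rho}.$$
Add one label of level $0$ at the origin, with $\omega_{a,q}=2L\sqrt d$, so that it fits every loss. Note that $\Lambda=O(\log T)$.

Every $\ell\in\mathcal L$ has a fitting label at each level $j\ge1$. To see this, let $p^*$ be its minimizer. Take a longest segment starting at $p^*$ inside $\{\ell\le\ell(p^*)+\delta_j\}$. Its length lies in $[\delta_j/L,\sqrt{2\delta_j}]$, and hence in $[\rho,2\rho)$ for one of our widths $\rho$. A label point $p$ of this width within $\delta_j$ of the segment satisfies
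$$\ell(p)\le\ell(p^*)+(L+1)\delta_j,\qquad|p-p^*|\le2(L+1)\rho.$$
By convexity and the maximality of the segment, every $q$ satisfies
$$\ell(q)-\ell(p^*)\ge\frac{\delta_j|q-p^*|}{2\rho}-\delta_j.$$
These three inequalities show that $(j,\rho,p)$ fits $\ell$.

**Caps.** The level-$0$ label has cap $1$. For $a=(j,\rho,p)$, set
$$N_a=36L^2\Lambda\rho^2/\delta_j^2\ge1,\qquad\kappa_t(a)=\min\Big\{1,\ \frac{1/P+\sum_{t'<t}\mu_{t'}(a)}{N_a}\Big\}.$$

A *chain* selects one label at each level, and defines a distribution as follows. Offer one unit of mass to its level-$J$ label. Each label keeps a $\kappa_t(a)$ fraction of what it is offered and passes the rest down one level. Let $\mathcal M_t$ be the convex hull of these distributions. A chain of fitting labels verifies the hypothesis of C.1.

**Regret.** For a label of level $j\ge1$, we have $U_a\le(n_a+1/P)^2/N_a$. Hence
$$3L|p_a-q|\sqrt{\Lambda U_a}\le\frac{\delta_j|p_a-q|}{2\rho}\,(n_a+1/P).$$
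By (14), its regret is $O(\delta_jn_a+\sqrt\Lambda/P)$. The same bound holds trivially at level $0$, with $\delta_0=1$.

It remains to bound the mass at each level. Represent each $\mu_t$ as a mixture of chains, and let $o_t(a)\le1$ be the mass offered to $a$. While $\kappa_t(a)<1$, the numerator of its cap grows in round $t$ by the factor
$$1+o_t(a)/N_a\ge e^{o_t(a)/(2N_a)}.$$
This numerator starts at $1/P$ and is at most $N_a+1$ after each such round. Once the cap reaches $1$, the label passes nothing down. So $a$ passes down total mass $O(N_a\log T)$.

Summing over the labels of level $j$, the mass kept at level $j-1$ is
$$O\Big(\log^2T\sum_\rho\rho\,\delta_j^{-d-1}\Big)=O\big(\delta_j^{-d-1/2}\log^2T\big).$$
Level $J$ keeps mass at most $T$. The swap regret is therefore
$$O\Big(\delta_JT+\log^2T\sum_{j\le J}\delta_j^{1/2-d}\Big)=O\big(T^{(2d-1)/(2d+1)}\log^2T\big).\qquad∎$$
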